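# On the Approximability of Distributionally Robust k-Sum Optimization with Regional Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study how information about dependence affects the tractability of distributionally robust $k$-sum optimization. The elements are partitioned into regions, and each region has its own independent random factor. Each cost has a given marginal distribution with finite support and is linked to the factor of its region by a fixed bivariate copula $C$. Given the factors, the dependence among the costs is arbitrary. The product copula gives the Fréchet model, which Dhara and Natarajan reduced exactly to the minimum sum problem.

We associate with every copula an index $\theta(C)\in[0,1]$, the share of the upper tail of a cost that cannot be attributed to rare values of its factor. Our main result is that the approximation threshold, for algorithms making polynomially many calls to a minimum sum oracle, is exactly $1/\theta(C)$. If $\theta(C)>0$, a randomized polynomial time algorithm that can simulate $C$ achieves the ratio $1/\theta(C)+\varepsilon$ for every $k$. No constant ratio below $1/\theta(C)$ is possible, even for $k=1$ and Bernoulli costs. For computable $C$, the lower bound also holds for an explicit problem with a polynomial time minimum sum algorithm, unless FPT = W[1].

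For shortest paths and assignments, we show that every copula other than the product copula makes the problem NP-hard when $k$ is part of the input. A Gaussian copula with any nonzero correlation makes it NP-hard to approximate within any constant.

## 1 Introduction

Let $\mathcal N=\{1,\ldots,n\}$ be a ground set and let $\mathcal X\subseteq\{0,1\}^n$ be a nonempty set of feasible solutions. For costs $\mathbf c\in\mathbb R^n_+$ and $k\in\{1,\ldots,n\}$, write $\mathrm{top}_k(\mathbf c,\mathbf x)$ for the sum of the $k$ largest of the numbers $c_ix_i$. The $k$-sum problem is:

$$\min_{\mathbf x\in\mathcal X}\ \mathrm{top}_k(\mathbf c,\mathbf x). \tag{1.1}$$

The case $k=1$ is the bottleneck problem and the case $k=n$ is the minimum sum problem. Punnen and Aneja [19] reduced (1.1) to $O(n)$ minimum sum problems. When the costs are random and their distribution is only known to lie in a set $\mathbb P$, the problem becomes:

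$$\min_{\mathbf x\in\mathcal X}\ \max_{P\in\mathbb P}\ \mathbb E_P\big(\mathrm{top}_k(\tilde{\mathbf c},\mathbf x)\big). \tag{1.2}$$

Dhara and Natarajan [5] proved that (1.2) also reduces to polynomially many minimum sum problems when $\mathbb P$ is a Fréchet class, that is, the set of all joint distributions with given finitely supported marginals. They asked which other sets of distributions keep the problem tractable.

A Fréchet class contains no information on dependence, yet some is usually available. Delays on nearby roads respond to the same weather, and jobs in one plant respond to the same outages. We model this by partitioning $\mathcal N$ into regions with independent factors. A bivariate copula $C$ links each cost to the factor of its region, and the remaining dependence is left to the adversary. The copula is fixed. The marginals, the regions and $k$ are part of the input.

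We classify all copulas in this model. Let $(V,U)$ have distribution $C$, where $V$ is the factor and $U$ is the quantile level of the cost. With $|A|$ denoting Lebesgue measure, define:

$$\theta(C)=1-\lim_{a\downarrow0}\ \sup_{0<p\le1,\ |A|\le a}P(V\in A\mid U>1-p). \tag{1.3}$$

Our results are as follows.

(a) If $\theta(C)>0$ and $C$ can be simulated, then a polynomial time minimum sum algorithm yields a randomized polynomial time $(1/\theta(C)+\varepsilon)$-approximation, for every fixed $\varepsilon>0$ (Theorem 2).

(b) For every copula, no constant ratio below $1/\theta(C)$ can be achieved with polynomially many calls to a minimum sum oracle, where $1/0=\infty$. For computable copulas, the same bound holds for an explicit polynomially solvable problem, unless FPT = W[1] (Theorem 4).

(c) For shortest paths and assignments, the bound in (b) becomes NP-hardness for Gaussian copulas, Gumbel copulas and mixtures of the product and comonotone copulas (Theorem 5).

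(d) For every copula other than the product copula, the shortest path and assignment versions are NP-hard and have no fully polynomial approximation scheme, unless P = NP (Theorem 6).

The model of [5] is therefore the only member of this family in which exact polynomial solvability carries over from the minimum sum problem, unless P = NP. A reduction with loss $1+\varepsilon$ exists precisely when $\theta(C)=1$. This includes the Frank and Clayton copulas with any fixed parameter, and excludes the Gaussian copula however small its nonzero correlation. For $k=1$, results (a)–(c) remain true if the dependence among the factors is also unknown.

Section 2 discusses earlier work. Section 3 formulates the model and develops the algorithm. Section 4 proves the lower bounds, and Section 5 lists the questions that remain.

## 2 Literature Review

Tight bounds with given marginals go back to Lai and Robbins [16] for the expected maximum and to Meilijson and Nadas [18] for more general objectives. Dhara and Natarajan [5] showed that for the $k$-sum objective, the bound is a minimum of polynomially many affine functions of $\mathbf x$. Agrawal et al. [1] showed that for monotone submodular costs, independence approximates the worst case within $e/(e-1)$.

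Several papers add dependence information to a Fréchet class. Doan and Natarajan [7] considered nonoverlapping multivariate marginals, and Doan, Li and Natarajan [6] considered overlapping ones. Bernard et al. [3] derived risk bounds for partially specified factor models, in which each risk has a known joint law with a factor and the conditional dependence is unknown. Our set of distributions is of this type, with the links given by copulas as in Krupskii and Joe [15]. Proposition 1 below combines their conditioning argument from [3] with the formula of [5]. The quantity $1-\theta(C)$ is the classical modulus of uniform integrability of a family of conditional densities. Hua and Joe [12] used related boundary conditional distributions to measure tail dependence.

Fewer results concern the combinatorial decision. Ramachandra and Natarajan [20] obtained a $4/3$-approximation for distributionally robust bottleneck problems under pairwise independence. Xie, Zhang and Ahmed [23] studied bottleneck problems over Wasserstein balls. For independent costs, Ibrahimpur and Swamy [13] developed approximations for norm objectives, and Liu [17] obtained a constant factor for the expected $k$-sum from a minimum sum algorithm. We are not aware of an earlier result that determines an approximation threshold as a function of the copula.

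Our objective is monotone and submodular in $\mathbf x$. Such functions are in general hard to minimize over paths and matchings (Goel et al. [10]). Iyer, Jegelka and Bilmes [14] showed that a linear upper bound gives the ratio $1/(1-\text{curvature})$. Our guarantee has a similar form, but it does not follow from theirs, since the curvature can equal one even for the product copula.

We use several standard tools: geometric grouping of ranks (see Chakrabarty and Swamy [4]) and bracketing (see van der Vaart and Wellner [22]). Our NP-hardness proofs follow the multi-prover construction of Feige [9] and the reductions to labeled paths of Hassin, Monnot and Segev [11].

## 3 Distributionally Robust k-Sum Optimization with Regional Factors

Each cost $\tilde c_i$ has an explicitly given distribution with finite nonnegative support and rational data. Let $p_i(t)=P(\tilde c_i>t)$, and let $\Lambda_0$ consist of $0$ and all support points. Element $i$ belongs to region $r(i)$. For $(V,U)$ with distribution $C$, fix a regular conditional distribution and define:

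$$G(v,p)=P(U>1-p\mid V=v).$$

Then $G$ takes values in $[0,1]$, is nondecreasing in $p$, and satisfies $G(v,0)=0$ and $\mathbb E\,G(V,p)=p$.

Let $\mathbb P_C$ be the set of joint distributions of $(\mathbf V,\tilde{\mathbf c})$ under which the factors $\mathbf V=(V_r)$ are independent and uniform on $(0,1)$, and:

$$P(\tilde c_i>t\mid\mathbf V)=G(V_{r(i)},p_i(t))\quad\text{almost surely, for all } i \text{ and } t. \tag{3.1}$$

We study the minimization over $\mathcal X$ of:

$$Z(\mathbf x)=\max_{P\in\mathbb P_C}\mathbb E_P\big(\mathrm{top}_k(\tilde{\mathbf c},\mathbf x)\big).$$

For the product copula, $G(v,p)=p$ and the distribution of $\tilde{\mathbf c}$ ranges over the whole Fréchet class. We start from the known formula for that case.

**Theorem 1** ([18]; [5, equation (3.11)]). *Over all joint distributions with given finitely supported nonnegative marginals, the maximum of $\mathbb E(\mathrm{top}_k(\tilde{\mathbf c},\mathbf x))$ equals:*

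$$\min_{\lambda\ge0}\Big(k\lambda+\sum_{i}\mathbb E[\tilde c_i-\lambda]^+x_i\Big).$$

Since $\mathbb E[\tilde c_i-\lambda]^+=\int_\lambda^\infty p_i(t)\,dt$ and each $p_i$ is nonincreasing, this value equals $\int_0^\infty\min(k,\sum_ip_i(t)x_i)\,dt$.

For a solution $\mathbf x$, which we suppress in the notation, define:

$$N_r(t)=\frac1k\sum_{i:r(i)=r}G(V_r,p_i(t))x_i,\qquad \mu_r(t)=\mathbb EN_r(t)=\frac1k\sum_{i:r(i)=r}p_i(t)x_i,$$

$$u_r(t)=\mathbb E\min(1,N_r(t)),\qquad z(t)=\mathbb E\min\Big(1,\sum_rN_r(t)\Big).$$

These are nonincreasing, right-continuous step functions of $t$. Their jumps lie in $\Lambda_0$, and they vanish for $t\ge\max\Lambda_0$.

**Proposition 1.** *For every $\mathbf x$, we have $Z(\mathbf x)=k\int_0^\infty z(t)\,dt$. Moreover:*

$$1-\exp\Big(-\sum_ru_r(t)\Big)\ \le\ z(t)\ \le\ \sum_ru_r(t). \tag{3.2}$$

*Proof.* Given $\mathbf V=\mathbf v$, condition (3.1) prescribes only the marginals of $\tilde{\mathbf c}$. By Theorem 1, the largest conditional expectation is $k\int_0^\infty\min(1,\sum_rN_r(t))\,dt$. It is the value of a finite linear program whose right-hand side is measurable in $\mathbf v$. Taking the first optimal basis in a fixed list gives a measurable optimal conditional distribution. Integration over $\mathbf v$ proves the formula.

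For numbers $a_r\ge0$, we have:

$$1-\prod_r\big(1-\min(1,a_r)\big)\le\min\Big(1,\sum_ra_r\Big)\le\sum_r\min(1,a_r).$$

Take $a_r=N_r(t)$, and use independence and $1-u\le e^{-u}$ to obtain (3.2). □

### 3.1 The Index of a Copula

The following form of the index is the one used in the proofs.

**Proposition 2.** *For every copula:*

$$\theta(C)=\sup_{M\ge1}\ \inf_{0<p\le1}\ \mathbb E\min\Big(M,\frac{G(V,p)}p\Big). \tag{3.3}$$

*Proof.* Let $g=G(V,p)/p$. Then $\mathbb Eg=1$ and $\mathbb E(g\,\mathbf 1_{V\in A})=P(V\in A\mid U>1-p)$. Let $\psi(a)$ be the supremum in (1.3).

If $|A|\le a$, then $\mathbb E\min(M,g)\le Ma+1-\mathbb E(g\,\mathbf 1_{V\in A})$. Hence the infimum in (3.3) is at most $Ma+1-\psi(a)$, which tends to $\theta(C)$ as $a\downarrow0$.

Conversely, the event $\{g>M\}$ has probability at most $1/M$. Hence $\mathbb E\min(M,g)\ge1-\psi(1/M)$, which tends to $\theta(C)$ as $M\to\infty$. □

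For comparison with ordinary tail dependence, define:

$$\chi(C)=\lim_{M\to\infty}\ \liminf_{p\downarrow0}\ P(V>1-Mp\mid U>1-p).$$

It follows from (1.3) that $\chi(C)\le1-\theta(C)$.

**Example 1.** (a) Suppose that $C$ has a density bounded by $K$ on $\{u\ge1/2\}$. Then $P(V\in A\mid U>1-p)\le\max(K,2)|A|$ for all $p$, so $\theta(C)=1$. This covers the Frank, Farlie–Gumbel–Morgenstern and checkerboard copulas, and the Clayton copulas with positive parameter.

(b) Let $C(v,u)=\nu\min(v,u)+(1-\nu)vu$ with $\nu\in[0,1]$. Then $G(v,p)/p\ge1-\nu$ and $\chi(C)=\nu$, so $\theta(C)=1-\nu$. Every value of the index therefore occurs.

(c) For the Gumbel copula with parameter $\tau>1$, the limit of $P(V>1-Mp\mid U>1-p)$ as $p\downarrow0$ is $1+M-(1+M^\tau)^{1/\tau}$. Hence $\chi(C)=1$ and $\theta(C)=0$.

(d) Consider the Gaussian copula with correlation $\rho\neq0$. Replacing $V$ by $1-V$ if necessary, assume $\rho>0$. Let $Y$ and $X$ be the normal scores of $V$ and $U$, let $p=P(X>y)$, and let $A$ correspond to the event $\{Y>\rho y/2\}$. The variable $Y-\rho X$ is a centered normal with variance at most one and is independent of $X$. Hence both $|A|$ and $P(V\notin A\mid X>y)$ are at most $e^{-\rho^2y^2/8}$ for $y>0$. Since $p\ge e^{-y^2}$ for large $y$, all small $p$ satisfy:

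$$|A|\le p^b,\qquad P(V\notin A\mid U>1-p)\le p^b,\qquad\text{where } b=\rho^2/8. \tag{3.4}$$

Thus $\theta(C)=0$, although the Gaussian copula with $|\rho|<1$ is tail independent in the usual sense.

### 3.2 Approximation Guarantees

Our algorithm accesses $C$ through a *simulator*. Given a list of rational numbers $p$ and a tolerance, the simulator draws one fresh uniform $V$. It returns nonnegative rational approximations of the values $G(V,p)$ within the tolerance. A *minimum sum oracle* minimizes a given nonnegative linear function over $\mathcal X$.

Assume $\theta=\theta(C)>0$ and fix $\varepsilon\in(0,1/4)$. Let $\theta'=(1-\varepsilon)\theta$. By Proposition 2, there is an $M\ge1$ with $\mathbb E\min(M,G(V,p)/p)\ge\theta'$ for all $p\in(0,1]$. Define the constants:

$$\delta=\frac{\varepsilon^2}M,\qquad L=\Big\lceil\frac{\ln(1/\varepsilon)}{\theta'\delta}\Big\rceil,\qquad D=\Big\lceil\frac{11}{\varepsilon\theta'\delta}\Big\rceil,\qquad\eta=\frac1D.$$

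For a given solution, call region $r$ *heavy* at level $t$ if $\mu_r(t)>\delta$, and *light* otherwise. For a set $\mathcal B$ of regions, define:

$$z_{\mathcal B}(t)=\mathbb E\min\Big(1,\sum_{r\in\mathcal B}N_r(t)+\sum_{r\notin\mathcal B}\mu_r(t)\Big).$$

This amounts to discarding the factor information outside $\mathcal B$. By Jensen's inequality, $z(t)\le z_{\mathcal B}(t)$. The first lemma shows that, up to a factor of about $\theta$, only a bounded number of factors matter.

**Lemma 1.** *Fix $\mathbf x$ and $t$.*

*(a) If $r$ is light, then $u_r(t)\ge\theta'\mu_r(t)$. If $r$ is heavy, then $u_r(t)\ge\theta'\delta$.*

*(b) If at least $L$ regions are heavy, then $z(t)\ge1-\varepsilon$.*

*(c) If $\mathcal B$ contains every heavy region, then $z(t)\ge(1-\varepsilon)\theta'z_{\mathcal B}(t)$.*

*Proof.* We omit $t$. Let $Y_r=\min(N_r,M\mu_r)$. If $\mu_r>0$, then $N_r/\mu_r$ is a convex combination of variables of the form $G(V_r,p)/p$. Concavity of $\min(M,\cdot)$ gives:

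$$\mathbb EY_r\ge\theta'\mu_r. \tag{3.5}$$

This is trivial if $\mu_r=0$.

(a) For a light region, $Y_r\le M\delta=\varepsilon^2$, so $Y_r\le\min(1,N_r)$. For a heavy region, $(\delta/\mu_r)Y_r\le\min(1,N_r)$. Now apply (3.5).

(b) By (a) and (3.2), $z\ge1-e^{-L\theta'\delta}\ge1-\varepsilon$.

(c) We first show that a nonnegative variable $W$ with mean $w$ and variance at most $\varepsilon^2w$ satisfies:

$$\mathbb E\min(1,W)\ge(1-\varepsilon)\min(1,w). \tag{3.6}$$

For $w\le1$, it suffices to show $\mathbb E[W-1]^+\le\varepsilon w$. If $w\le1/2$, this follows from $[W-1]^+\le[W-w-1/2]^+\le(W-w)^2/2$. If $1/2<w\le1$, then $\mathbb E[W-1]^+\le\frac12\mathbb E|W-w|\le\varepsilon\sqrt w/2\le\varepsilon w$. If $w>1$, apply the previous case to $W/w$.

Now condition on the factors in $\mathcal B$ and let $W=\sum_{r\in\mathcal B}N_r+\sum_{r\notin\mathcal B}Y_r$. The first sum is then constant. The terms of the second are independent and lie in $[0,\varepsilon^2]$, so the variance condition holds. By (3.5), the conditional mean of $W$ is at least $\theta'(\sum_{r\in\mathcal B}N_r+\sum_{r\notin\mathcal B}\mu_r)$. Since $W\le\sum_rN_r$, applying (3.6) and averaging over the factors in $\mathcal B$ proves (c). □

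It remains to handle the factors in $\mathcal B$, about which we have assumed no smoothness or monotonicity. We replace them by a sample. The running time will be exponential in the sample size, so we need $O(\log n)$ samples to serve exponentially many solutions.

Let $\mathcal Q$ be the finite set consisting of $0$ and all values $p_i(t)$. Let $\mathcal H$ be the class of functions on $(0,1)^L$ of the form:

$$f(\mathbf v)=\min\Big(1,\ a+\frac1k\sum_{l=1}^L\sum_{j=1}^nG(v_l,p_{lj})\Big),\qquad a\ge0,\ p_{lj}\in\mathcal Q.$$

**Lemma 2.** *Let $n\ge2$. There is a number $T=O(L\eta^{-4}\log n)$ such that $T$ independent uniform points $\mathbf v^1,\ldots,\mathbf v^T\in(0,1)^L$ satisfy, with probability at least $1-1/n$:*

$$\Big|\frac1T\sum_{s=1}^Tf(\mathbf v^s)-\mathbb Ef\Big|\le4\eta\qquad\text{for all } f\in\mathcal H.$$

*Proof.* We enclose each $f$ between a pair of functions taken from a list of polynomial length. We may assume $a\le1$ and $p_{l1}\ge\cdots\ge p_{ln}$ for each $l$.

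*Grouping ranks.* Let $j_1=1$ and $j_{h+1}=\min(n+1,\lfloor(1+\eta)j_h\rfloor+1)$, stopping at $j_{J+1}=n+1$. Then $J=O(\eta^{-1}\log n)$. Every sequence $g_1\ge\cdots\ge g_n\ge0$ satisfies:

$$\sum_{j=1}^ng_j\ \le\ \sum_{h=1}^J(j_{h+1}-j_h)g_{j_h}\ \le\ (1+\eta)\sum_{j=1}^ng_j.$$

By linearity, it suffices to check this for a sequence of $m\ge1$ ones followed by zeros. If $j_h\le m<j_{h+1}$, the middle sum is $j_{h+1}-1$, which lies between $m$ and $(1+\eta)m$.

Apply this to $g_j=G(v_l,p_{lj})$ for each $l$, and round $a$ down to a multiple $a'$ of $\eta$. We obtain a function within $\eta$ of $f$ at every point, of the form:

$$\bar f=\min\Big(1,\ a'+\sum_{h=1}^KF_h(q_h)\Big),\qquad K=LJ,\quad q_h\in\mathcal Q.$$

Each $F_h(q)$ is a fixed positive multiple of $G(v_l,q)$ for a fixed coordinate $l$. Thus $F_h(q)$ is nondecreasing in $q$, and the maps $F_h$ do not depend on $f$.

*Encoding increments.* Set $S_0=a'$. Given the function $S_{h-1}$, assign to each $q\in\mathcal Q$ the nonnegative integer:

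$$e_h(q)=\Big\lfloor\frac K\eta\Big(\mathbb E\min(1,S_{h-1}+F_h(q))-\mathbb E\min(1,S_{h-1})\Big)\Big\rfloor.$$

Let $q_h^-$ and $q_h^+$ be the smallest and largest $q\in\mathcal Q$ with $e_h(q)=e_h(q_h)$. Set:

$$S_h=S_{h-1}+F_h(q_h^-),\qquad R_h=F_h(q_h^+)-F_h(q_h^-)\ge0.$$

Finally, let $f^-=\min(1,S_K)$ and $f^+=\min(1,S_K+\sum_hR_h)$. Then $f^-\le\bar f\le f^+$, and therefore $f^--\eta\le f\le f^++\eta$.

The increments of the concave function $\min(1,\cdot)$ are nonincreasing, and $S_h\le S_K$. Hence:

$$f^+-f^-\le\sum_{h=1}^K\big(\min(1,S_h+R_h)-\min(1,S_h)\big).$$

Each term has expectation at most $\eta/K$, because $e_h(q_h^+)=e_h(q_h^-)$. Thus $\mathbb E(f^+-f^-)\le\eta$.

*Counting.* By induction on $h$, the code $(a',e_1(q_1),\ldots,e_K(q_K))$ determines all $q_h^\pm$, and hence the pair $f^\pm$. At step $h$, the quantity $\mathbb E\min(1,S_h)$ increases by at least $e_h(q_h)\eta/K$. Therefore $\sum_he_h(q_h)\le K/\eta$, and the number of codes is at most:

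$$\Gamma=(1+1/\eta)\,2^{K+K/\eta}.$$

Take $T=\lceil\eta^{-2}\ln(4n\Gamma)\rceil$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ every $f^\pm$ has a sample mean within $\eta$ of its expectation. The sample mean of $f$ is then at most $\mathbb Ef^++2\eta\le\mathbb Ef^-+3\eta\le\mathbb Ef+4\eta$. The lower bound is symmetric. □

We now describe the algorithm. Call the simulator $LT$ times on the list $\mathcal Q$ with tolerance $\eta/n$. Denote the results by $\hat G(v_l^s,p)$.

A *guess* consists of a set $\mathcal B$ of at most $L$ regions and three levels $t_0\le t_1\le t_2$ in $\Lambda_0$. Identify the regions of $\mathcal B$ with distinct coordinates of the sample. Let $\Delta=(t_1-t_0)/D$ and $\tau_j=t_0+j\Delta$ for $j=0,\ldots,D-1$. Define the linear functions:

$$\ell_{js}(\mathbf x)=\frac1k\sum_{i:r(i)\in\mathcal B}\hat G(v^s_{r(i)},p_i(\tau_j))x_i+\frac1k\sum_{i:r(i)\notin\mathcal B}p_i(\tau_j)x_i,$$

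and the surrogate objective:

$$\hat Z(\mathbf x)=kt_0+k\Delta\sum_{j=0}^{D-1}\Big(5\eta+\frac1T\sum_{s=1}^T\min(1,\ell_{js}(\mathbf x))\Big)+k(t_2-t_1)+\sum_i\mathbb E[\tilde c_i-t_2]^+x_i. \tag{3.7}$$

Choosing one argument in each minimum expresses $\hat Z$ as the minimum of $2^{DT}$ affine functions with nonnegative coefficients. For every guess, minimize each of these affine functions with the oracle. Return the solution with the smallest affine value found.

**Theorem 2.** *Fix a copula $C$ with $\theta(C)>0$ and a number $\varepsilon>0$. Given a simulator for $C$ and a minimum sum oracle, a randomized polynomial time algorithm returns, with probability at least $1-1/n$, a solution $\hat{\mathbf x}$ with:*

$$Z(\hat{\mathbf x})\le\Big(\frac1{\theta(C)}+\varepsilon\Big)\min_{\mathbf x\in\mathcal X}Z(\mathbf x).$$

*The degree of the polynomial depends only on $C$ and $\varepsilon$. If the oracle is only $\alpha$-approximate, the ratio is multiplied by $\alpha$.*

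*Proof.* The number of oracle calls is at most $|\Lambda_0|^3(n+1)^L2^{DT}$. This is polynomial because $L$ and $D$ are constants and $T=O(\log n)$.

Assume that the event of Lemma 2 occurs. The simulator's tolerance adds an error of at most $\eta$. Hence, for every guess and every $\mathbf x$, the $j$th summand in (3.7) lies between $z_{\mathcal B}(\tau_j)$ and $z_{\mathcal B}(\tau_j)+10\eta$.

*Every guess gives an upper bound.* On $[0,t_0)$ and $[t_1,t_2)$, use $z(t)\le1$. On $[\tau_j,\tau_j+\Delta)$, use $z(t)\le z_{\mathcal B}(\tau_j)$. On $[t_2,\infty)$, use $z(t)\le\sum_r\mu_r(t)$. Proposition 1 then gives $Z(\mathbf x)\le\hat Z(\mathbf x)$ for all $\mathbf x$.

*One guess is accurate at the optimum.* Let $\mathbf x^*$ be optimal, and evaluate all quantities at $\mathbf x^*$. Choose:

- $t_0$ as the first level at which fewer than $L$ regions are heavy;
- $\mathcal B$ as the set of regions that are heavy at $t_0$;
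- $t_1$ as the first level at which no region is heavy;
- $t_2$ as the first level $t\ge t_1$ with $\sum_r\mu_r(t)\le1$.

These levels lie in $\Lambda_0$. Define $\bar z(t)$ to be $1$ on $[0,t_0)$, $z_{\mathcal B}(t)$ on $[t_0,t_1)$, and $z_\emptyset(t)=\min(1,\sum_r\mu_r(t))$ on $[t_1,\infty)$. The set of heavy regions shrinks as $t$ grows. Hence Lemma 1(b) and (c) give $z(t)\ge(1-\varepsilon)\theta'\bar z(t)$ for all $t\ge0$.

The last two terms of (3.7) sum to $k\int_{t_1}^\infty\bar z(t)\,dt$. Since $z_{\mathcal B}$ is nonincreasing with values in $[0,1]$, its left Riemann sum exceeds its integral over $[t_0,t_1)$ by at most $\Delta\le\eta t_1$. Therefore:

$$\hat Z(\mathbf x^*)\le k\int_0^\infty\bar z(t)\,dt+11\eta kt_1.$$

Some region is heavy at every $t<t_1$, so Lemma 1(a) gives $Z(\mathbf x^*)\ge\theta'\delta kt_1$. By the choice of $\eta$:

$$\hat Z(\mathbf x^*)\le\Big(\frac1{(1-\varepsilon)^2\theta}+\varepsilon\Big)Z(\mathbf x^*).$$

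The smallest affine value found is at least $Z(\hat{\mathbf x})$ and at most $\alpha\hat Z(\mathbf x^*)$. Running the algorithm with a sufficiently small $\varepsilon$ proves the theorem. □

**Remark 1.** The elements may use different copulas from a fixed finite list, with $\theta$ equal to the smallest index in the list. Inequality (3.5) holds with a common $M$. In Lemma 2, the ranks are grouped separately for each coordinate and each copula, which multiplies $K$ by a constant.

### 3.3 Extension to Unknown Dependence among the Factors

For the bottleneck objective, independence of the factors is not needed. Let $\mathbb P'_C$ be the set of all distributions in which each pair $(V_{r(i)},\tilde c_i)$ has the same law as in $\mathbb P_C$. This is a Fréchet class with overlapping bivariate marginals. Let $Z'(\mathbf x)$ be its worst-case expected bottleneck cost.

**Theorem 3.** *For $k=1$:*

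$$Z'(\mathbf x)=\int_0^\infty\min\Big(1,\sum_ru_r(t)\Big)dt, \tag{3.8}$$

*and Theorem 2 holds with $Z'$ in place of $Z$.*

*Proof.* Let $W_r$ be the largest selected cost in region $r$, or zero if there is none. A union bound conditional on $V_r$ gives $P(W_r>t)\le u_r(t)$. A second union bound shows that $Z'$ is at most the integral.

By Proposition 1 applied to region $r$ alone, some admissible law for that region has $\mathbb EW_r=\int u_r(t)\,dt$. Under this law, $P(W_r>t)=u_r(t)$ for almost all $t$. Couple the variables $W_r$ optimally using Theorem 1, and generate the variables of each region conditionally on $W_r$. This attains (3.8).

For the algorithm, replace $D$ by $LD$, keeping $\eta=1/D$ and choosing $T$ accordingly. For a guess $(\mathcal B,t_0,t_1)$, use the surrogate:

$$t_0+\sum_{r\in\mathcal B}\Big(\Delta\sum_{j=0}^{D-1}\big(5\eta+\hat u_r(\tau_j)\big)+\int_{t_1}^\infty\mu_r(t)\,dt\Big)+\sum_{r\notin\mathcal B}\int_{t_0}^\infty\mu_r(t)\,dt,$$

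where $\hat u_r$ is the simulated sample mean of $\min(1,N_r)$. This is a minimum of at most $2^{LDT}$ nonnegative affine functions. On the event of Lemma 2, it is at least $Z'(\mathbf x)$ for all $\mathbf x$, since $u_r\le\mu_r$.

At an optimal $\mathbf x^*$, let $t_0$ be the first level with $\sum_ru_r(t)\le1$. Then $Z'(\mathbf x^*)=t_0+\sum_r\int_{t_0}^\infty u_r(t)\,dt$. Let $\mathcal B$ be the set of heavy regions at $t_0$, and let $t_1\ge t_0$ be the first level with no heavy region. Lemma 1(a) gives $|\mathcal B|\le1/(\theta'\delta)\le L$ and $Z'(\mathbf x^*)\ge\theta'\delta t_1$. It also gives $\mu_r\le u_r/\theta'$ in each integral of the surrogate. The surrogate at $\mathbf x^*$ is thus at most:

$$Z'(\mathbf x^*)/\theta'+11L\eta t_1\le(1/\theta'+\varepsilon)Z'(\mathbf x^*).$$

The proof concludes as in Theorem 2. □

## 4 Hardness of Distributionally Robust k-Sum Optimization with Regional Factors

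In this section, all nonzero costs are Bernoulli with a common parameter $p$. Define:

$$\phi_p(m)=\mathbb E\min(1,mG(V,p))=\min_A\big(|A|+m\,P(V\notin A,\ U>1-p)\big). \tag{4.1}$$

The minimum is over Borel sets and is attained at $A=\{v:mG(v,p)>1\}$. We have $\phi_p(1)=p$ and $\phi_p(m)\le mp$. If $k=1$ and $\mathbf x$ selects $m_r$ Bernoulli elements in region $r$, then (3.2) and (3.8) give:

$$1-\exp\Big(-\sum_r\phi_p(m_r)\Big)\le Z(\mathbf x)\le Z'(\mathbf x)\le\sum_r\phi_p(m_r). \tag{4.2}$$

A solution can thus lower its cost by concentrating its elements in few regions. We show that such solutions are hard to find. The proofs of Theorems 4 and 5 use only the outer bounds in (4.2), so both theorems also hold for $Z'$.

### 4.1 A Matching Lower Bound for Every Copula

Call $C$ *computable* if some algorithm, with no bound on its running time, approximates $C$ at rational points to any requested accuracy.

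**Lemma 3.** *Let $\beta\in(\theta(C),1)$ and $s\in(0,1)$ be rational. There are a positive integer $m$ and a rational $p>0$ with $mp\le s$ and $\phi_p(m)<\beta mp$. If $C$ is computable, such a pair can be computed from $s$.*

*Proof.* Let $M=2/s$. By Proposition 2, some $p$ satisfies $\mathbb E\min(M,G(V,p)/p)<\beta$. We may take $p$ rational, since $\mathbb E|G(V,p)-G(V,p')|=|p-p'|$. Also $Mp<1$, since otherwise the expectation would equal one.

Let $m=\lceil1/(Mp)\rceil$. Then $1/M\le mp\le2/M=s$, and:

$$\frac{\phi_p(m)}{mp}=\mathbb E\min\Big(\frac1{mp},\frac{G(V,p)}p\Big)<\beta.$$

By approximation in measure, this strict inequality is witnessed in (4.1) by a finite union $A$ of rational intervals. For such a set, the expression in (4.1) can be approximated from values of $C$. An enumeration of all $m$, $p$, $A$ and accuracies therefore finds a witness. □

We now define a problem, independent of $C$, in which solutions are hidden from linear optimization by a Reed–Solomon code. An instance of the *coded clique problem* consists of integers $H>h\ge2$ and $m\ge1$, a prime $q>(Hm)^h$, and a graph whose vertices are elements of the field $\mathbb F_q$.

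There is a region with $m$ elements for each pair $(j,a)\in\{1,\ldots,H\}\times\mathbb F_q$, so $n=Hqm$. Let $d=m(H-h)$. There are two kinds of feasible solutions.

(i) A *scattered* solution consists of any $d$ elements from distinct regions.

(ii) A *concentrated* solution consists of all elements of the regions $(j,g(j))$, $j=1,\ldots,H$. Here $g$ is a polynomial over $\mathbb F_q$ of degree less than $h$ whose $h$ coefficients form a clique of size $h$.

**Proposition 3.** *The minimum sum coded clique problem with nonnegative weights is solvable in polynomial time.*

*Proof.* Rank the regions by the weight of their cheapest element. Let $\mathcal D$ be the first $d$ regions, and let $w$ be the weight of the cheapest element in the last of them. The cheapest elements of the regions in $\mathcal D$ form a best scattered solution, of weight at most $dw$.

A concentrated solution with fewer than $h$ regions in $\mathcal D$ has weight at least $(H-h)mw=dw$, so it can be ignored. Any other concentrated solution is determined, through interpolation, by $h$ regions of $\mathcal D$. There are at most $d^h<q$ such choices, and each can be checked in polynomial time. □

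**Theorem 4.** *Let $C$ be any copula and let $1\le\kappa<1/\theta(C)$. The following hold even for $k=1$ and Bernoulli costs.*

*(a) No randomized algorithm that accesses $\mathcal X$ only through polynomially many calls to a minimum sum oracle returns a $\kappa$-approximation with probability at least $1/2$ on every instance.*

*(b) If $C$ is computable, then the distributionally robust coded clique problem has no polynomial time $\kappa$-approximation, unless FPT = W[1]. A randomized one would give a randomized fixed-parameter algorithm for Clique.*

*Proof.* Choose rational $\beta\in(\theta(C),1)$ and $\varepsilon\in(0,1)$ with $\kappa\beta<(1-\varepsilon)^2$. Given $h$, let $H=\lceil h/\varepsilon\rceil$, and take $m$ and $p$ from Lemma 3 with $s=\varepsilon/H$. Then $d\ge(1-\varepsilon)Hm$ and $dp\le\varepsilon$. By (4.2):

$$Z(\text{scattered})\ge1-e^{-dp}\ge(1-\varepsilon)^2Hmp,\qquad Z(\text{concentrated})\le H\phi_p(m)<\beta Hmp.$$

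Hence, whenever a concentrated solution exists, a $\kappa$-approximation must be concentrated.

(a) Suppose that the algorithm makes at most $n^c$ calls, and fix $h>\max(c,1)$. In place of the clique condition, let $\mathcal X$ contain the scattered solutions and the concentrated solution of one uniformly random polynomial $g$ of degree less than $h$. The oracle returns the scattered solution from Proposition 3 whenever it is optimal.

Fix the random choices of the algorithm, and run it for at most $n^c$ calls with these scattered answers. This run does not depend on $g$. An answer can be wrong only if $h$ regions of $g$ lie in the set $\mathcal D$ of that query, which has probability at most $d^h/q^h$. The output of this run is the concentrated solution with probability at most $q^{-h}$. The success probability is therefore at most $(n^cd^h+1)/q^h$. Since $n=Hqm$, this tends to zero as $q\to\infty$.

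(b) Given a graph on $n_0$ vertices and a parameter $h$, compute $H$, $m$ and $p$. Choose a prime $q$ that exceeds $\max(n_0,(Hm)^h)$ by a factor of at most two. The instance has size at most a computable function of $h$ times a polynomial in $n_0$. The approximation algorithm returns a concentrated solution exactly when the graph has a clique of size $h$. The claim follows because Clique is W[1]-complete [8]. □

Theorems 2 and 4(a) show that the approximation threshold is exactly $1/\theta(C)$ for every copula.

### 4.2 Shortest Paths and Assignments

We use the following consequence of the PCP theorem and parallel repetition [2, 21]; see also [9]. A Label Cover instance consists of a bipartite graph with no isolated vertices, all of whose right vertices have the same degree, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling of the vertices by $\Sigma$ satisfies $e$ if $\pi_e$ maps its left label to its right label. For every $\gamma>0$, there is a finite $\Sigma$ for which it is NP-hard to distinguish two cases:

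- *Yes:* some labeling satisfies all edges.
- *No:* no labeling satisfies more than a fraction $\gamma$ of the edges.

Fix an integer $R\ge2$. A *test* is a right vertex together with an ordered list $(e_1,\ldots,e_R)$ of edges incident to it, with repetitions allowed. Let $H$ be the number of tests, which is polynomial in the size of the instance. A labeling of the left vertices *splits* a test if the $R$ labels obtained through the maps $\pi_{e_j}$ are all distinct.

In a No instance, every left labeling splits all but a fraction $R^2\gamma$ of the tests. To see this, consider two independent random edges at a right vertex. The probability that they give the same label is at most the frequency of the most common label at that vertex. The average of this frequency over the right vertices is at most $\gamma$, since we could give each right vertex its most common label. A union bound over pairs of positions proves the claim.

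Given $m\ge1$, construct a directed series-parallel graph as follows. Place one block for each left vertex in series. The block has one parallel route for each label $\sigma\in\Sigma$. For each test and each position $j$ such that $e_j$ is incident to this vertex, the route contains $m$ arcs in the region indexed by that test and the label $\pi_{e_j}(\sigma)$.

Source-to-sink paths correspond to left labelings, and each has exactly $HRm$ arcs. A split test contributes $R$ regions with $m$ selected arcs each. In a Yes instance, some path uses exactly $H$ regions, with $Rm$ arcs each.

The construction also gives an assignment instance, that is, a bipartite perfect matching instance. Take a left copy of each vertex other than the sink and a right copy of each vertex other than the source. Keep the arcs as edges, and join the two copies of each internal vertex by an edge of cost zero. Since the graph is acyclic, perfect matchings correspond to paths with the same objective value. It therefore suffices to treat paths.

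**Proposition 4.** *Suppose that there are an integer $R\ge2$ and constants $\beta\in(0,1)$ and $c>0$ such that, for every sufficiently small $p$, some integer $m\ge1$ satisfies:*

$$Rmp\le p^c\qquad\text{and}\qquad\phi_p(Rm)\le\beta R\,\phi_p(m). \tag{4.3}$$

*Then, for $k=1$ and every $\kappa<1/\beta$, the shortest path and assignment versions have no polynomial time $\kappa$-approximation, unless P = NP.*

*Proof.* Choose $\varepsilon\in(0,1)$ with $\kappa\beta<(1-\varepsilon)^2$, and let $\gamma=\varepsilon/R^2$. Take a sufficiently small rational $p$ with $Hp^c\le\varepsilon$ and with $1/p$ an integer polynomial in $H$. Run the approximation algorithm for every $m\le1/p$. Accept if some returned path splits fewer than $(1-\varepsilon)H$ tests. A No instance is never accepted.

For a Yes instance, consider an $m$ satisfying (4.3). By (4.2), the optimal value is at most $H\phi_p(Rm)\le\beta HR\phi_p(m)$. Let $y=(1-\varepsilon)HR\phi_p(m)$, so that $y\le HRmp\le\varepsilon$. A path that splits at least $(1-\varepsilon)H$ tests has value at least:

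$$1-e^{-y}\ge(1-\varepsilon)^2HR\phi_p(m).$$

Such a path is not a $\kappa$-approximation, so the instance is accepted. □

**Theorem 5.** *Consider the shortest path or assignment version with $k=1$, and assume P ≠ NP.*

*(a) For every copula, no constant ratio below $1/(1-\chi(C))$ is achievable in polynomial time. This bound equals $1/\theta(C)$ for the mixtures and the Gumbel copulas of Example 1.*

*(b) For a Gaussian copula with nonzero correlation, no constant ratio is achievable in polynomial time.*

*Proof.* (a) We may assume $\chi(C)>0$. Let $1-\chi(C)<\beta'<\beta<1$. Choose $M$ such that $P(V\le1-Mp\mid U>1-p)\le\beta'$ for all small $p$. Taking $A=(1-Mp,1)$ in (4.1) gives $\phi_p(R)\le(M+\beta'R)p$. Hence (4.3) holds with $m=1$, $c=1/2$ and any integer $R\ge\max(2,M/(\beta-\beta'))$. Let $\beta$ decrease to $1-\chi(C)$.

(b) By (3.4) and (4.1), $\phi_p(m)\le p^b+mp^{1+b}$ for small $p$. Fix $R\ge2$, and let $J$ be the largest integer with $R^Jp\le p^{b/2}$. For small $p$, we have $J\ge1$ and:

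$$\prod_{j=0}^{J-1}\frac{\phi_p(R^{j+1})}{R\,\phi_p(R^j)}=\frac{\phi_p(R^J)}{R^Jp}\le Rp^{b/2}+p^b\le p^{b/3}\le R^{-Jb/3}.$$

Some factor in the product is thus at most $R^{-b/3}$. The corresponding $m=R^j$ satisfies (4.3) with $c=b/2$ and $\beta=R^{-b/3}$. Since $R$ is arbitrary, Proposition 4 excludes every constant ratio. □

Finally, we show that the exact reduction of [5] does not extend to any other copula.

**Theorem 6.** *Let $C$ be any copula other than the product copula. When $k$ is part of the input, the shortest path and assignment versions are NP-hard. They have no fully polynomial approximation scheme, unless P = NP.*

*Proof.* If $G(V,p)=p$ almost surely for every rational $p$, then $C$ is the product copula. Hence there is a rational $p\in(0,1)$ for which $G(V,p)$ has variance $\sigma^2>0$.

Use the construction above with this $p$ and with $m=1$, $R=4$ and $\gamma=1/128$. Replicate all tests a constant number of times, with fresh regions, so that $H$ exceeds a sufficiently large constant and $k=4Hp$ is an integer.

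For any path, $W=\sum_rm_rG(V_r,p)$ has mean $k$. By Proposition 1:

$$Z(\mathbf x)=\mathbb E\min(k,W)=k-\tfrac12\mathbb E|W-k|.$$

In a Yes instance, some path has $m_r=4$ in exactly $H$ regions. By the central limit theorem and the boundedness of the second moments, $\mathbb E|W-k|/(4\sigma\sqrt H)$ tends to $\sqrt{2/\pi}>3/4$ for this path. So $\mathbb E|W-k|\ge3\sigma\sqrt H$ for large $H$.

A path that splits at least $7H/8$ tests has $\sum_rm_r^2\le4H+16H/8=6H$. For such a path, $\mathbb E|W-k|\le\sigma\sqrt{6H}$. In a Yes instance, its value therefore exceeds the optimum by at least $\sigma\sqrt H/4$.

A $(1+1/H)$-approximation has additive error at most $k/H\le4$. For large $H$, it must split fewer than $7H/8$ tests in a Yes instance. This is impossible in a No instance, so such an approximation distinguishes the two cases. □

## 5 Conclusions

We have classified distributionally robust $k$-sum optimization with independent regional factors and a fixed linking copula. Relative to a minimum sum oracle, the approximation threshold is $1/\theta(C)$ for every copula. The threshold is approached by an algorithm that uses the dependence information in a bounded number of regions and applies the Fréchet bound to the rest. Within this family, and unless P = NP, the exact reduction of Dhara and Natarajan holds only for the product copula.

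Three questions remain open. For shortest paths and assignments, our lower bound matches $1/\theta(C)$ for Gaussian copulas and whenever $\chi(C)=1-\theta(C)$, but we have not proved this for all copulas. When the dependence among the factors is unknown, we have determined the threshold only for $k=1$. Finally, the algorithm is randomized and its exponent is large, so a deterministic or practical version would be of interest.
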